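# Stochastic complexity in infinite dimensions. Convex models and smooth densities

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Rissanen (1986) justified the charge of $\frac12 k\log n$ for $k$ parameters by proving that it can be avoided only on a null set. Let $x^n=(x_1,\dots,x_n)$ be i.i.d. with density $f_\theta$, $\theta\in\Theta$. Let $g$ be a predictive code, that is, a sequence of densities $g(x^n)=\prod_{t\le n}g(x_t\mid x^{t-1})$. Its pointwise and expected redundancies are

$$L_n(\theta,g)=\log\frac{f_\theta^n(x^n)}{g(x^n)},\qquad R_n(\theta,g)=E_\theta L_n(\theta,g),\tag{1.1}$$

and the minimax redundancy is

$$\rho(n)=\inf_g\ \sup_{\theta\in\Theta}R_n(\theta,g).\tag{1.2}$$

For a smooth $k$-dimensional family $\rho(n)\sim\frac12k\log n$, and Rissanen's theorem states that every code satisfies

$$\liminf_{n\to\infty}\frac{R_n(\theta,g)}{\rho(n)}\ge1\quad\text{for almost every }\theta.\tag{1.3}$$

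This says much more than a minimax bound. The source is fixed, it is typical, and the bound holds at every large sample size. See Barron, Rissanen and Yu (1998) for the role of (1.3) in the minimum description length principle, and for its almost sure form.

Yu and Speed (1990) sought bounds like (1.3) for infinite-dimensional models. They also asked whether the various description lengths still agree there, in expectation and almost surely. For the class

$$F=\Big\{f\text{ on }[0,1]:\ c_0\le f\le c_1,\ |f'|\le c_2,\ \int f=1\Big\}$$

they obtained a minimax bound of order $n^{1/3}$, and a histogram code attaining this order a.s.

The order of $\rho(n)$ has since been found in great generality by Haussler and Opper (1997) and Yang and Barron (1999). Less is known about (1.3). The bounds for "most" sources in Rissanen, Speed and Yu (1992) and Merhav and Feder (1995) measure the exceptions in a way which changes with $n$. The individual lower bounds of Birgé (1986) and Györfi *et al.* (2002, Ch. 3) concern some source and some subsequence of sample sizes. Fraysse (2013) treats almost every function in a Besov space, but for particular estimators. Moreover, Brown, Low and Zhao (1997) showed that in nonparametric estimation every point can be a point of superefficiency, so (1.3) cannot be expected to survive unchanged.

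This paper determines what replaces it. In §2 we prove that in every compact convex model satisfying a standard regularity condition, for every code, every $\epsilon>0$ and almost every $\theta$,

$$R_n(\theta,g)\ \ge\ (1-o(1))\;\rho\Big(\frac{n}{(\log\rho(n))^{2+\epsilon}}\Big),\tag{1.4}$$

and that the same holds a.s. for $L_n$. Here "almost every" has a meaning which does not depend on $n$, and which is that of Lebesgue in finite dimensions. Thus (1.4) contains (1.3) for regular models. It also gives (1.3), with its constant, for infinite-dimensional models such as classes of analytic densities. In general (1.4) is false with $\epsilon=0$, and we find the exact condition on the factor dividing $n$.

In §3 we settle the question for the classes of Yu and Speed. A nondecreasing sequence $r_n$ bounds the redundancy of every code from below at almost every $f\in F$ if and only if

$$\sum_n r_n^3/n^2<\infty.\tag{1.5}$$

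When the series diverges, a single code beats $r_n$ infinitely often at every $f\in F$. The boundary therefore lies at $(n/\log n)^{1/3}$, below the minimax rate. The same test applies to monotone densities, and with $2s+1$ in place of $3$ to densities with $s$ derivatives.

In §4 we consider achievability. Every compact regular model has a code with $L_n\le(1+o(1))\rho(n)$ a.s. for all $\theta$, so stability along sample paths costs nothing to first order. When this bound meets (1.4), the two-part, mixture and predictive code lengths are equivalent, in expectation and a.s.

The results of §2 are proved in §5 and those of §4 in §6. An Appendix contains two analytic inequalities.

## 2. The lower bound for convex models

Let $\Theta$ be a closed subset, of finite diameter $\Delta$, of a separable Banach space $\mathbb B$. Let $\{f_\theta:\theta\in\Theta\}$ be positive, jointly measurable densities with respect to a $\sigma$-finite measure. We call the model *regular* if there are constants $0<a\le b$ such that for all $\theta,\theta'$

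$$\int\sqrt{f_\theta f_{\theta'}}\le e^{-a\|\theta-\theta'\|^2},\qquad \int\frac{f_\theta^2}{f_{\theta'}}\le e^{b\|\theta-\theta'\|^2}.\tag{2.1}$$

A *convex model* is a regular model in which $\Theta$ is compact and convex and has more than one point.

The main example is the set $D$ of all densities on $[0,1]$ with $c_0\le f\le c_1$, where $0<c_0<1<c_1$. It is regular in the $L^2$ norm, with $a=1/(8c_1)$ and $b=1/c_0$. Its nontrivial compact convex subsets are therefore convex models, and $[0,1]$ could be replaced by any standard probability space. Other regular models are Gaussian white noise, the families $f_\theta\propto e^\theta$ with $\theta$ centred and uniformly bounded, and minimal exponential families near an interior point.

A density on $n$-tuples will be regarded as a code, by taking marginals before time $n$ and continuing arbitrarily afterwards. Both $R_n(\theta,g)$ and $\rho(n)$ are nondecreasing in $n$, and we put $\rho(u)=\rho(\lfloor u\rfloor)$ for real $u\ge0$. By Jensen's inequality the Kullback–Leibler divergence of $f_\theta$ from $f_{\theta'}$ is at most $b\|\theta-\theta'\|^2$, so $\rho(n)\le b\Delta^2n$.

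If $\Theta$ is compact and $\mathcal N\subset\Theta$ is a maximal set of points at mutual distances at least $\epsilon$, then

$$-\log\big(|\mathcal N|^{-1}+e^{-an\epsilon^2}\big)\ \le\ \rho(n)\ \le\ \log|\mathcal N|+bn\epsilon^2,\tag{2.2}$$

cf. Haussler and Opper (1997). The upper bound comes from the uniform mixture over $\mathcal N$, and the lower bound is rederived after Lemma 3.1. In particular $\rho(n)\to\infty$ if $\Theta$ is infinite.

We next need null sets. A subset $E$ of a convex set $\Theta$ will be called *shy* if there is a probability measure $\mu$, with compact support in $\Theta$, such that

$$\mu\{u:\ z+tu\in E\}=0\quad\text{for all }z\in\mathbb B\text{ and }0<t\le1.\tag{2.3}$$

A statement holds for *almost every* $\theta$ if it holds outside a shy set. This is a slightly strengthened form of the notion of Anderson and Zame (2001), who adapted the null sets of Christensen (1972) and Hunt, Sauer and Yorke (1992) to convex sets.

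If $\Theta\subset\mathbb R^k$ has an interior point, Fubini's theorem shows that a Borel set is shy exactly when it is Lebesgue null. For compact convex $\Theta$, a countable union of shy Borel sets is shy: use the law of $\sum2^{-i}U_i$, where the $U_i$ are independent with the given laws. The complement of a shy set is dense, since it meets each set $(1-t)\theta+t\Theta$.

In our theorems $\mu$ does not depend on the code. Taking $z=0$ and $t=1$, each theorem thus supplies a single prior under which every code obeys the bound with probability one.

Let $w:[0,\infty)\to(0,1]$ be nonincreasing, and for large $n$ write

$$m_n=n\,w(\log\rho(n))^2.\tag{2.4}$$

**Theorem 2.1.** *Suppose that $\int_0^\infty w(u)\,du<\infty$. Then in any convex model, for every code $g$ and almost every $\theta$, as $n\to\infty$:*

(i) $R_n(\theta,g)\ge(1-o(1))\,\rho(m_n)$;

(ii) $L_n(\theta,g)\ge(1-o(1))\,\rho(m_n)$ a.s.

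The choice $w(u)=\min(1,u^{-1-\epsilon/2})$ gives (1.4). Consequently (1.3) holds as it stands whenever

$$\rho\big(n/(\log\rho(n))^3\big)\sim\rho(n).\tag{2.5}$$

For instance, if the $\epsilon$-entropy of $\Theta$ is asymptotic to $A(\log1/\epsilon)^\alpha$, then (2.2) gives $\rho(n)\sim A(\frac12\log n)^\alpha$, and (2.5) holds. The case $\alpha=1$, $A=k$ is Rissanen's. For the analytic densities $1+\sum_{i\ge1}\theta_i\cos\pi ix$ with $|\theta_i|\le e^{-i}$, the bound is $\frac18(\log n)^2$. If instead $\rho(n)$ is of order $n^\gamma$, the theorem says that almost every source is as hard to code as the worst one, up to a factor $(\log n)^{2\gamma+\epsilon}$.

The source of the integral condition is easy to describe. The sources which are hardest at sample size $m$ form a packing that changes with $m$, and we need a new packing each time $\rho$ grows by a fixed factor. Convexity allows us to superimpose all these packings, provided their weights are summable. A packing shrunk by the weight $w$ takes $w^{-2}$ times as many observations to resolve.

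The condition cannot be weakened. Let $f_m$ be the histogram which gives each of $m$ equal bins the same probability as $f$ does. With $c_0=\frac12$ and $c_1=\frac32$, put

$$G=\Big\{f\in D:\ \sum_{j\ge0}2^j\,\|f-f_{2^j}\|_2\le1\Big\}.$$

This set is convex, closed and totally bounded in $L^2$, so it is a convex model.

**Theorem 2.2.** *There is a code $g$ for the model $G$ with the following property. If $\int_0^\infty w(u)\,du=\infty$, then for every $f\in G$ there is a sequence of sample sizes along which $m_n\to\infty$, $R_n(f,g)=o(\rho(m_n))$, and $L_n^+(f,g)=o(\rho(m_n))$* a.s.

## 3. Lower bounds for smooth densities

All our lower bounds rest on the following lemma. It combines the Hellinger affinity bound of Haussler and Opper (1997) with the mass distribution principle used for Hausdorff measures.

**Lemma 3.1.** *Consider a regular model and a probability measure $\mu$ on $\Theta$. Suppose that for all large $j$ every open ball of radius $\epsilon_j$ in $\mathbb B$ has $\mu$-measure at most $e^{-h_j}$, where $h_j>0$. Let $n_j$ be integers with $n_j\epsilon_j^2/h_j\to\infty$. Then for every code $g$ there is a Borel set $E$ satisfying (2.3) such that, for $\theta\notin E$,*

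$$\inf_{n\ge n_j}R_n(\theta,g)\ge h_j-4\log j\quad\text{for all large }j,$$

*and the same holds $P_\theta$-a.s. with $L_n$ in place of $R_n$.*

**Proof.** Let $A_n(\theta)=\int\sqrt{f_\theta^n\,g}=E_\theta e^{-L_n/2}$. For any finite measure $\nu$ on $\Theta$, the Cauchy–Schwarz inequality and (2.1) give

$$\Big(\int A_n\,d\nu\Big)^2\le\int\Big(\int\sqrt{f_\theta^n}\,d\nu(\theta)\Big)^2dx^n\le\iint e^{-an\|\theta-\theta'\|^2}d\nu(\theta)\,d\nu(\theta').\tag{3.1}$$

Let $E$ be the set on which $\sum_jj^{-2}e^{h_j/2}A_{n_j}(\theta)$ diverges. Fix $z$ and $t$, and let $\nu$ be the image of $\mu$ under $u\mapsto z+tu$, restricted to $\Theta$. Split the last integral in (3.1) according as $\|\theta-\theta'\|<t\epsilon_j$ or not. For $n=n_j$ and large $j$ it is then at most

$$e^{-h_j}+e^{-at^2n_j\epsilon_j^2}\le2e^{-h_j}.$$

The series is therefore $\nu$-integrable, and $\nu(E)=0$.

Now fix $\theta\notin E$. Under $P_\theta$ the sequence $e^{-L_n}$ is a martingale, so $e^{-L_n/2}$ is a supermartingale. For $n\ge n_j$, Jensen's inequality gives $R_n\ge-2\log A_n\ge-2\log A_{n_j}$, which is at least $h_j-4\log j$ for large $j$. By the maximal inequality for nonnegative supermartingales,

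$$P_\theta\Big(\inf_{n\ge n_j}L_n<h_j-4\log j\Big)\le j^{-2}e^{h_j/2}A_{n_j}(\theta).$$

These probabilities are summable, and the Borel–Cantelli lemma applies. □

Since $A_n\ge e^{-R_n/2}$, taking $\nu$ uniform on $\mathcal N$ in (3.1) gives the lower bound in (2.2). We will also use the Gilbert–Varshamov bound, which follows from Hoeffding's inequality by greedy selection.

**Lemma 3.2.** *For each $m\ge1$ there are at least $e^{m/8}$ words in $\{-1,1\}^m$, any two of which differ in at least $m/4$ places.*

Let $s\ge1$ be an integer. We say that a convex set $\mathcal F\subset D$ has *smoothness $s$* if

(a) for every $f\in\mathcal F$ the weak derivative $f^{(s-1)}$ is a function of bounded variation;

(b) there are $f_0$ and $\kappa>0$ such that $f_0+u\in\mathcal F$ whenever $u\in C^s[0,1]$, $\int u=0$ and $|u^{(i)}|\le\kappa$ for $0\le i\le s$.

The class $F$ has smoothness 1, and so does the class of decreasing densities in $D$. The classes $F_s'$ and $W_s$ of Yu and Speed, defined by bounds on the first $s$ derivatives in $L^\infty$ and $L^2$ respectively, have smoothness $s$. So do their $L^p$ analogues for $p\ge1$.

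Superimposing hypercubes at all scales, as Helfter (2022) does to find the Hausdorff order of smoothness classes, gives the right power of $n$. To get (1.5) we must use amplitudes which are only square summable, and still keep the $s$-th derivative bounded. A similar difficulty occurs for Fourier series in de Leeuw, Kahane and Katznelson (1977). We overcome it by switching off the cells on which the derivative has become large.

**Lemma 3.3.** *Let $\mathcal F$ satisfy* (b). *Let $\lambda_j>0$, with $\sum\lambda_j^2<\infty$ and $\lambda_{j+1}\le2\lambda_j$. There is a probability measure with compact support in $\mathcal F$ which, for all large $j$, gives mass at most $\exp(-16^{j-1})$ to every open $L^2$ ball of radius $\epsilon_j=\frac15\lambda_j16^{-js}$.*

**Proof.** Take $\phi\in C^\infty$, supported in $(0,1)$, with $\int\phi=0$ and $\int\phi^2=1$. Let $K$ bound $|\phi^{(s)}|$ and $|\phi^{(s+1)}|$. The cells of level $j$ are the intervals $[k16^{-j},(k+1)16^{-j})$. Consider functions

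$$u_j(x)=\lambda_j16^{-js}\sum_{0\le k<16^j}\xi_{jk}\,\phi(16^jx-k),\qquad\xi_{jk}\in\{-1,0,1\},$$

and write $v_j=u_j^{(s)}$. Then $|v_j|\le K\lambda_j$, and $v_j$ has integral zero on each cell of level $j$. For $i<j$, the oscillation of $v_i$ on such a cell is at most $K\lambda_i16^{i-j}$. Hence $|\int v_iv_j|\le K^2\lambda_i\lambda_j16^{-|i-j|}$. With $\sigma_p^2=\sum_{i\ge p}\lambda_i^2$, it follows that for any choice of the $\xi$'s

$$\Big\|\sum_{p\le i<j}v_i\Big\|_2^2\le2K^2\sigma_p^2.\tag{3.2}$$

Choose $p_1<p_2<\cdots$ with $4K\sum_l\sigma_{p_l}\le\kappa$. We define $u_j$ for $j\ge p_1$ recursively. If $p_l\le j<p_{l+1}$, put $\sigma=\sigma_{p_l}$ and $Z_j=\sum_{p_l\le i<j}v_i$. Call a cell of level $j$ *free* if $|Z_j|\le3K\sigma$ throughout it. The oscillation of $Z_j$ on a cell is at most $K\sigma$, so $|Z_j|>2K\sigma$ throughout any cell which is not free. By (3.2), at least half of the cells are free.

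On the first $m=16^j/2$ free cells let the $\xi_{jk}$ spell a word from Lemma 3.2, drawn uniformly and independently of the earlier words. On all other cells let $\xi_{jk}=0$.

By induction $|Z_j+v_j|\le4K\sigma$ everywhere, since $v_j$ vanishes off the free cells and $|v_j|\le K\sigma$. Thus $\sum v_j$ converges uniformly, and its sum is bounded by $\kappa$. All derivatives of each $u_j$ vanish at $0$, so $u=\sum u_j$ satisfies the conditions in (b). Our measure is the law of $f_0+u$. Its support is compact, being a continuous image of a product of finite sets.

Suppose that two sequences of words first differ at level $j$. They use the same cells at that level, and disagree on at least $16^j/8$ of them. Since $\|u_i\|_2\le\lambda_j16^{-js}8^{j-i}$ for $i>j$, the resulting densities are at distance at least

$$\lambda_j16^{-js}\Big(\frac1{\sqrt2}-\frac27\Big)>2\epsilon_j.$$

The $\epsilon_j$ decrease. Hence all points of the support in a ball of radius $\epsilon_j$ share their word at level $j$, and this word has probability at most $e^{-m/8}=\exp(-16^{j-1})$. □

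**Theorem 3.1.** *Let $\mathcal F$ have smoothness $s$, and let $r_n$ be positive and nondecreasing.*

(i) *If $\sum r_n^{2s+1}/n^2<\infty$, then for every code $g$ and almost every $f\in\mathcal F$,*

$$R_n(f,g)/r_n\to\infty\qquad\text{and}\qquad L_n(f,g)/r_n\to\infty\quad\text{a.s.}$$

(ii) *If $\sum r_n^{2s+1}/n^2=\infty$, then for the code $g^{(s)}$ of Theorem 4.3 and every $f\in\mathcal F$,*

$$\liminf R_n(f,g^{(s)})/r_n=0\qquad\text{and}\qquad\liminf L_n^+(f,g^{(s)})/r_n=0\quad\text{a.s.}$$

**Proof.** (i) We can multiply $r_n$ by a sequence increasing to infinity so slowly that the series still converges. It is therefore enough to show that the lower limits of the two ratios are positive when $r_n\to\infty$.

Let $n_j$ be the least $n$ with $r_n\ge16^j$, and put $\gamma_j^2=16^{j(2s+1)}/n_j$. Then

$$\sum_j\gamma_j^2\le\sum_j16^{j(2s+1)}\sum_{n\ge n_j}n^{-2}\le2\sum_nr_n^{2s+1}/n^2<\infty.$$

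Choose positive $k_j\to\infty$ with $\sum k_j^2\gamma_j^2<\infty$, and let $\lambda_j=\sum_{i\ge j}2^{j-i}k_i\gamma_i$. This sequence meets the conditions of Lemma 3.3. With $h_j=16^{j-1}$ we have

$$n_j\epsilon_j^2/h_j=\tfrac{16}{25}\,\lambda_j^2/\gamma_j^2\to\infty.$$

Apply Lemma 3.1 to the model $D$. If $16^j\le r_n<16^{j+1}$, then $n\ge n_j$. So outside a shy set, $R_n$ and a.s. $L_n$ are eventually at least $16^{j-1}-4\log j\ge r_n/512$.

(ii) If a lower limit were positive, the corresponding series in Theorem 4.3 would diverge. □

For $F$, the sequence $n^{1/3}(\log n)^{-\gamma}$ is thus an almost everywhere lower bound precisely when $\gamma>\frac13$. Sparse sequences are also covered. Given any positive $\delta_n\to0$, there is a nondecreasing $r_n$ which satisfies (1.5) and exceeds $\delta_nn^{1/3}$ infinitely often. Hence, at almost every $f$, the redundancy of $g^{(1)}$ exceeds $\delta_nn^{1/3}$ infinitely often, and also falls below $(n/\log n)^{1/3}$ infinitely often.

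It follows too that no sequence plays for these classes the full part of $\frac12k\log n$. If $r_n$ is an almost everywhere lower bound for all codes, then the series converges, and no code has redundancy $O(r_n)$ except on a shy set.

## 4. Achievability of the bounds

To obtain an almost sure bound, Yu and Speed updated the bin width of their histogram only at the beginning of long blocks. This gave the minimax order for $F$. Our first result gives the minimax value itself, for any compact regular model, whether or not that value can be computed.

**Theorem 4.1.** *Consider a regular model with $\Theta$ compact and infinite. There are a code $\bar g$ and a constant $C$ such that*

(i) $\sup_\theta R_n(\theta,\bar g)\le\rho(n)+2\log\rho(n)+C$ *for all large $n$;*

(ii) *for every $\theta$, $P_\theta$-a.s. for all large $n$,*

$$L_n(\theta,\bar g)\le\rho(n)+C\sqrt{\rho(n)\log\rho(n)}.$$

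The code is built from a minimax code by letting it encode only a random subsample, which contains nearly all the observations. The remaining ones are encoded with a density fitted to the subsample. Smoothing by random resampling is used for converse coding theorems by Liu, van Handel and Verdú (2020). There it costs a term of order $\sqrt n$, which would swamp $n^{1/3}$. Fitting the density reduces the cost to about $\sqrt{\rho(n)}$.

Under (2.5), Theorems 2.1 and 4.1 match. In that case the usual description lengths all attain the common value.

**Theorem 4.2.** *Consider a convex model satisfying (2.5). There is a prior $\pi$ on a countable subset of $\Theta$ such that, for almost every $\theta$, each of*

$$\min_{\theta'}\big\{-\log\pi(\theta')-\log f^n_{\theta'}(x^n)\big\}\qquad\text{and}\qquad-\log\sum_{\theta'}\pi(\theta')f^n_{\theta'}(x^n)$$

*exceeds $-\log f_\theta^n(x^n)$ by $(1+o(1))\rho(n)$, both in expectation and* a.s.

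The first expression is a two-part code length in the sense of Barron and Cover (1991). The second is the mixture form of stochastic complexity, and it equals the accumulated prediction error of the Bayes predictive densities. By Theorem 2.1, no code improves on them to first order outside a shy set.

Finally we state the result which gave the second half of Theorem 3.1.

**Theorem 4.3.** *For each integer $s\ge1$ there is a code $g^{(s)}$ such that, for every $f\in D$ with $f^{(s-1)}$ of bounded variation,*

$$\sum_n\frac{R_n(f,g^{(s)})^{2s+1}}{n^2}<\infty\qquad\text{and}\qquad\sum_n\frac{L_n^+(f,g^{(s)})^{2s+1}}{n^2}<\infty\quad\text{a.s.}$$

This code uses unequal dyadic bins, with a polynomial of degree $s$ on each. That is one degree more than the minimax rate requires. For $s=1$, the model error of a histogram depends on the size of $f'$, which is the same at all scales. The error of a linear piece depends only on the fluctuation of $f'$ at the scale of the bin, and these fluctuations are square summable over the scales.

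## 5. Proofs for Section 2

Convex combinations of packings at different scales are used by Artstein, Milman and Szarek (2004) in work on covering numbers. Here we combine infinitely many of them.

**Proof of Theorem 2.1**

Increasing $w$ strengthens the assertion, so we may assume that $w(u)\ge(1+u)^{-2}$. Then $m_n\to\infty$, because $\rho(n)\le b\Delta^2n$.

Choose integers $1\le K_i\le i$ with $K_i\to\infty$ and $\sum_{i\ge1}K_i^2w(i)<\infty$. Divide each interval $[i,i+1)$ into $K_i$ equal parts. Let $y_1<y_2<\cdots$ be the left end points of all the parts, and put $k_j=K_{\lfloor y_j\rfloor}$. Then

$$k_j\to\infty,\qquad y_{j+1}-y_j\to0,\qquad j\le y_j^2,\qquad\sum_jk_jw(y_j)<\infty.\tag{5.1}$$

Let $\lambda_j=c\,k_jw(y_j)$, with $c$ chosen so that $\sum\lambda_j=1$.

Let $M_j$ be the least integer with $\rho(M_j)\ge e^{y_j}$, and put $\delta_j^2=e^{y_j}/(bk_jM_j)$. Let $\mathcal P_j\subset\Theta$ be a maximal set of points at mutual distances at least $\delta_j$. The upper bound in (2.2) gives

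$$\log|\mathcal P_j|\ge h_j:=(1-1/k_j)\,e^{y_j}.$$

Let the $U_j$ be independent and uniform on $\mathcal P_j$, and let $\mu$ be the law of $\sum\lambda_jU_j$. This sum lies in $\Theta$, which is compact and convex.

Given all the $U_i$ with $i\ne j$, the possible values of the sum are at least $\lambda_j\delta_j$ apart. Hence an open ball of radius $\epsilon_j=\lambda_j\delta_j/2$ has $\mu$-measure at most $e^{-h_j}$. With $n_j=\lceil M_j/w(y_j)^2\rceil$ we have

$$n_j\epsilon_j^2\ge\frac{c^2}{4b}\,k_j\,e^{y_j},$$

so $n_j\epsilon_j^2/h_j\to\infty$ and Lemma 3.1 applies.

For large $n$ define $j$ by $e^{y_j}\le\rho(m_n)<e^{y_{j+1}}$. Then $j\to\infty$ with $n$. Since $m_n\le n$, we have $\log\rho(n)\ge y_j$, and so

$$M_j\le m_n\le n\,w(y_j)^2.$$

Thus $n\ge n_j$. By Lemma 3.1 and (5.1), outside a shy set $R_n$ and a.s. $L_n$ are eventually at least

$$h_j-4\log j=(1-o(1))\,e^{y_{j+1}}\ge(1-o(1))\,\rho(m_n).\qquad\square$$

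**Construction of the code $g^{(s)}$**

We first record a maximal inequality. In a regular model $f_\theta^n/f_{\theta'}^n$ is a $P_\theta$-submartingale with mean at most $\exp(bn\|\theta-\theta'\|^2)$. By Doob's inequality,

$$P_\theta\Big(\max_{n\le m}\log\frac{f_\theta^n(x^n)}{f_{\theta'}^n(x^n)}>bm\|\theta-\theta'\|^2+u\Big)\le e^{-u}.\tag{5.2}$$

Let $f\in D$. For a dyadic interval $I\subset[0,1)$, let $\Pi_If$ be the projection of $f$ in $L^2(I)$ on the polynomials of degree at most $s$. Write

$$e(I)=\|f-\Pi_If\|_{L^2(I)},\qquad\mathcal T_k=\{I:e(I)>2^{-k}\},\qquad N_k=|\mathcal T_k|,\qquad k\ge0.$$

The error $e(I)$ increases with $I$ and is at most $c_1|I|^{1/2}$, so $\mathcal T_k$ is a finite tree, possibly empty. Bisecting all its members partitions $[0,1)$ into $N_k+1$ bins, each with $e(I)\le2^{-k}$.

The next lemma uses tree encoding as in Cohen *et al.* (2001). In the rest of this section $C$ denotes constants, at least 1, which depend only on $s,c_0,c_1$.

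**Lemma 5.1.** *There is a code $g^{(s)}$ such that for every $f\in D$ and $k\ge0$,*

$$\max_{n\le4^k}R_n(f,g^{(s)})\le B_k:=C\Big(k+1+\sum_{i\le k}N_i\Big).$$

*Almost surely, the same bound holds for $L_n$ for all large $k$.*

**Proof.** For each $I$ which is a member of $\mathcal T_k$ or a bin, expand $\Pi_If$ in the orthonormal Legendre basis of $I$. Round the coefficients to multiples of $2^{-k}$, and call the resulting polynomial $P_I$. We describe $k$, then the tree, then the $P_I$ from the root downwards, using a prefix code which spends $C+2\log(1+|z|)$ on an integer $z$.

The tree takes $2N_k+1$ bits. The integer $k$ and the root polynomial take length at most $C(k+1)$. If $I$ is a child of $J\in\mathcal T_k$, then $\Pi_If-\Pi_Jf=\Pi_I(f-\Pi_Jf)$ on $I$, so

$$\|P_I-P_J\|_{L^2(I)}\le e(J)+C2^{-k}.$$

We send the differences, in units of $2^{-k}$, between the coefficients of $P_I$ and the rounded coefficients of $P_J$ restricted to $I$. Let $i(J)$ be the least $i\ge0$ with $J\in\mathcal T_i$. Then $e(J)\le2c_12^{-i(J)}$, so the cost is at most $C(k-i(J)+1)$. Since $\sum_{J\in\mathcal T_k}(k-i(J)+1)=\sum_{i\le k}N_i$, the whole description has length at most $C(k+1+\sum_{i\le k}N_i)$.

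A description $d$, of length $\ell(d)$, determines the function equal to $P_I$ on each bin $I$. Let $\tilde f_d$ be the nearest point to this function in the closed convex set $D\subset L^2$. Projection on $D$ does not increase the distance from $f$, so the description above satisfies

$$\|f-\tilde f_d\|_2^2\le C(N_k+1)4^{-k}.$$

By Kraft's inequality $\sum_de^{-\ell(d)}\le1$, the sum being over all possible descriptions. Let $g^{(s)}$ be the mixture of the $\tilde f_d^{\,n}$ with weights proportional to $e^{-\ell(d)}$. Then $L_n\le\ell(d)+\log(f^n/\tilde f_d^{\,n})$. Taking expectations gives the first assertion. The second follows from (5.2), with $m=4^k$ and $u=k$, and the Borel–Cantelli lemma. □

For $\alpha=1,2$ define

$$Q_\alpha(x)=\Big(\sum_{I\ni x}\big(|I|^{-s-\frac12}e(I)\big)^\alpha\Big)^{1/\alpha},\qquad p=\frac2{2s+1}.\tag{5.3}$$

**Lemma 5.2.** *If $\int_0^1Q_\alpha^p\,dx<\infty$, then $\sum_k\big(2^{-k}B_k^{\,s+\frac12}\big)^\alpha<\infty$.*

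**Proof.** We may ignore those $k$ for which $\mathcal T_k$ is empty. For the others let $I_k(x)$ be the smallest member of $\mathcal T_k$ containing $x$. Then

$$N_k=\int_0^1\sum_{x\in I\in\mathcal T_k}|I|^{-1}\,dx\le2\int_0^1|I_k(x)|^{-1}dx.$$

Since $1/p=s+\frac12$, for each $x$ we have

$$\sum_k\big(2^{-kp}|I_k(x)|^{-1}\big)^{\alpha/p}\le\sum_{I\ni x}|I|^{-\alpha(s+\frac12)}\sum_{k:\,2^{-k}<e(I)}2^{-k\alpha}\le2\,Q_\alpha(x)^\alpha.$$

As $\alpha/p>1$, Minkowski's integral inequality bounds the $\ell^{\alpha/p}$ norm of the sequence $2^{-kp}N_k$ by $4\int Q_\alpha^p$. The sequence $2^{-kp}\sum_{i\le k}N_i$ is its convolution with a summable geometric sequence. Hence $2^{-kp}B_k$ is in $\ell^{\alpha/p}$, which is the assertion. □

**Proof of Theorem 2.2**

We first bound $\rho$ from below. Let $m$ be a power of 2, and let $\chi_k$ equal $1$ and $-1$ on the two halves of the $k$-th of $m$ equal bins, and $0$ elsewhere. For any signs $\xi_k$, the density $1+(2m)^{-1}\sum\xi_k\chi_k$ lies in $G$. By Lemma 3.2, at least $e^{m/8}$ of these densities are at mutual distances at least $1/(2m)$. Taking $m$ of order $n^{1/3}$ in (2.2) gives $\rho(n)\ge c\,n^{1/3}$ for some $c>0$ and all large $n$.

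Now let $s=1$, $g=g^{(1)}$ and $f\in G$. By the Cauchy–Schwarz inequality,

$$\int Q_1=\sum_j\sum_{|I|=2^{-j}}2^{j/2}e(I)\le\sum_j2^j\|f-f_{2^j}\|_2\le1.$$

By Lemma 5.2, the numbers $v_k=2^{-k}B_k^{3/2}$ are summable. On the other hand $w_k=w(\log\rho(4^k))\ge w(2k)$ for large $k$, so $\sum w_k=\infty$. Hence $v_k/w_k\to0$ along a subsequence. Along it, with $n=4^k$,

$$m_n=4^kw_k^2=B_k^3\,(w_k/v_k)^2\to\infty,\qquad B_k=o(m_n^{1/3})=o(\rho(m_n)).$$

Lemma 5.1 completes the proof. □

## 6. The a.s. achievability of the bounds

Consider a regular model with $\Theta$ compact and infinite. In this section $C,C_1,C_2,C_3$ depend only on $a,b,\Delta$.

For large integers $j$, let $n_j$ be the largest $n$ with $\rho(n)\le j-1$. Since $j-1<\rho(n_j+1)\le b\Delta^2(n_j+1)$, the ratio $j/n_j$ is bounded. Let $g_j$ be a code with $\sup_\theta R_{n_j}(\theta,g_j)\le j$. Let $\mathcal N_j\subset\Theta$ be a maximal set of points at mutual distances at least $(j/an_j)^{1/2}$. By (2.2), $|\mathcal N_j|^{-1}\ge e^{1-j}-e^{-j}$. Thus

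$$|\mathcal N_j|\le e^j,\qquad\min_{\theta'\in\mathcal N_j}\|\theta-\theta'\|^2\le\frac j{an_j}\quad\text{for all }\theta.\tag{6.1}$$

We need a standard bound for estimation over a net.

**Lemma 6.1.** *Let $\hat\theta$ maximize over $\mathcal N_j$ the likelihood of $m\le n_j$ observations. Then for all $\theta$,*

$$E_\theta\exp\big(\tfrac12am\|\hat\theta-\theta\|^2\big)\le e^{C_1j}.$$

**Proof.** Let $\theta^*\in\mathcal N_j$ be nearest to $\theta$. The exponential is at most

$$\sum_{\theta'\in\mathcal N_j}\exp\big(\tfrac12am\|\theta'-\theta\|^2\big)\Big(\frac{f^m_{\theta'}}{f^m_\theta}\Big)^{1/4}\Big(\frac{f^m_\theta}{f^m_{\theta^*}}\Big)^{1/4}.$$

By the Cauchy–Schwarz and Jensen inequalities and (2.1), each term has expectation at most $\exp(\frac14bm\|\theta-\theta^*\|^2)$. Now use (6.1). □

**Proposition 6.1.** *For all large $j$ there is a code $g_j'$ such that for every $\theta$*

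$$P_\theta\Big(\max_{n\le n_j}L_n(\theta,g_j')>j+C\sqrt{j\log j}\Big)\le\frac4{j^2}.$$

**Proof.** Write $n=n_j$, $t=\sqrt{(\log j)/j}$ and $u=2\log j$. Let $S$ be a random subset of $\{1,\dots,n\}$, containing each index independently with probability $1/(1+t)$. Let $E_S$ denote the average over $S$. Denote by $g_{j,S}$ the marginal of $g_j$ on the coordinates in $S$, and by $\hat\theta_S$ the estimator of Lemma 6.1 based on $x_S$. Define the density

$$g_j'(x^n)=E_S\Big[g_{j,S}(x_S)\prod_{i\notin S}f_{\hat\theta_S}(x_i)\Big].$$

Fix $\theta$, and put

$$Y=\Big(\frac{g_j(x^n)}{f_\theta^n(x^n)}\Big)^{1/2},\qquad U_S=E_\theta[Y^2\mid x_S],\qquad V_S=\prod_{i\notin S}\frac{f_\theta(x_i)}{f_{\hat\theta_S}(x_i)}.$$

Then $g_j'/f_\theta^n=E_S[U_S/V_S]$. Let $TY=E_SE_\theta[Y\mid x_S]$. By Jensen's and the Cauchy–Schwarz inequalities,

$$(TY)^2\le\big(E_S\sqrt{U_S}\big)^2\le E_S[U_S/V_S]\;E_SV_S.$$

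Therefore

$$L_n(\theta,g_j')\le-2\log TY+\log E_SV_S.\tag{6.2}$$

For the first term, note that $E_\theta\log Y\ge-j/2$. Lemma 2 of the Appendix gives $E_\theta(TY)^{-t}\le e^{tj/2}$, and so

$$P_\theta\big(-2\log TY>j+2u/t\big)\le e^{-u}.\tag{6.3}$$

For the second term, fix $S$ and let $k=n-|S|$. Conditioning on $x_S$ and using (2.1),

$$E_\theta V_S\le E_\theta\exp\big(bk\|\hat\theta_S-\theta\|^2\big).$$

Put $\eta=a/(a+2b)\le\frac13$. If $k\le\eta n$, then $bk\le\frac12a(n-k)$, so Lemma 6.1 and Jensen's inequality give $E_\theta V_S\le\exp(C_2jk/n)$. For every $k$ we have $E_\theta V_S\le\exp(b\Delta^2n)$.

Now $k$ is binomial with success probability less than $t$, and the event $k>\eta n$ has probability at most $2^nt^{\eta n}$. Since $t\to0$ and $j/n$ is bounded, for large $j$

$$E_\theta E_SV_S\le\exp\big(nt(e^{C_2j/n}-1)\big)+\big(2t^\eta e^{b\Delta^2}\big)^n\le2e^{C_3tj}.$$

Markov's inequality, together with (6.2) and (6.3), gives

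$$P_\theta(L_n>A)\le3e^{-u},\qquad A=j+2u/t+C_3tj+u.$$

It remains to cover the earlier times. Let $\tau$ be the first $i$ with $L_i>A+u$. As $e^{-L_i}$ is a martingale, $E_\theta[e^{-L_n};\,\tau\le n]\le e^{-A-u}$. Hence $P_\theta(\tau\le n,\ L_n\le A)\le e^{-u}$, and $P_\theta(\tau\le n)\le4e^{-u}=4/j^2$. Finally $A+u\le j+C\sqrt{j\log j}$. □

**Proof of Theorem 4.1**

Let $\bar g$ be a mixture of the codes $g_j$ and $g_j'$, over all large $j$, in which each has weight at least $1/(4j^2)$. Given $n$, take $j=\lceil\rho(n)\rceil+1$, so that $n\le n_j$. Comparison with $g_j$ gives $R_n(\theta,\bar g)\le j+\log(4j^2)$, which is (i). Comparison with $g_j'$, Proposition 6.1 and the Borel–Cantelli lemma give (ii). □

**Proof of Theorem 4.2**

By (6.1) there is a prior $\pi$ giving mass at least $\frac12j^{-2}e^{-j}$ to each point of $\mathcal N_j$, for all large $j$. The mixture length is at most the two-part length. Theorem 2.1 and (2.5) give the required lower bound for the mixture, so we need only an upper bound for the two-part length.

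Fix a positive integer $K$. Given $n$, take $j=\lceil\rho(Kn)\rceil+1$. Then $n\le n_j/K$, and $j\sim\rho(n)$ by (2.5). Use the point of $\mathcal N_j$ nearest to $\theta$, and apply (5.2) with $m=\lfloor n_j/K\rfloor$ and $u=2\log j$. By (6.1), the two-part redundancy is at most

$$j+\frac{bj}{aK}+4\log j+\log2,$$

in expectation, and a.s. for all large $n$. Now let $K\to\infty$. □

**Proof of Theorem 4.3**

Since $p<1$, Lemma 1 of the Appendix shows that $\int Q_2^p<\infty$. Lemma 5.2 with $\alpha=2$ then gives $\sum_k4^{-k}B_k^{2s+1}<\infty$. Group the terms of each series into the blocks $4^{k-1}<n\le4^k$, on which $\sum n^{-2}\le4^{1-k}$, and apply Lemma 5.1. □

## APPENDIX

We prove here the two inequalities used in §6. The first is a dyadic, weak-type form of the square function estimate of Dorronsoro (1985), and we obtain it from the Calderón–Zygmund decomposition.

**Lemma 1.** *If $f^{(s-1)}$ has total variation $V$, then for every $y>0$ the function $Q_2$ of (5.3) exceeds $y$ on a set of Lebesgue measure at most $28V/y$.*

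**Proof.** For a finite signed measure $\omega$ on $[0,1)$, put $W(x)=\omega([0,x))$. Let $W_I$ be the linear function agreeing with $W$ at the end points of $I$, and let

$$d_I(\omega)=|I|^{-3/2}\|W-W_I\|_{L^2(I)}.$$

This is a seminorm in $\omega$. If $\omega$ is the derivative of $f^{(s-1)}$, then integrating $W-W_I$ a total of $s-1$ times from the left end of $I$ shows that $e(I)\le|I|^{s-1}\|W-W_I\|_{L^2(I)}$. Hence

$$Q_2(x)^2\le\sum_{I\ni x}d_I(\omega)^2.\tag{1}$$

First consider a measure with a density $\gamma\in L^2$, whose coefficients in the orthonormal Haar basis are $\gamma_J$. On $I$ we have $W-W_I=\sum_{J\subset I}\gamma_J\Lambda_J$. Here $\Lambda_J$ is the integral of the Haar function of $J$; it vanishes outside $J$ and has $\|\Lambda_J\|_2\le|J|$. Grouping the $J$ by length and applying the Cauchy–Schwarz inequality,

$$|I|\,d_I^2\le\Big(\sum_{l\ge0}2^{-l}\Big(\sum_{J\subset I,\ |J|=2^{-l}|I|}\gamma_J^2\Big)^{1/2}\Big)^2\le2\sum_{J\subset I}\frac{|J|}{|I|}\,\gamma_J^2.$$

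Summing over $I$,

$$\sum_I|I|\,d_I(\gamma\,dx)^2\le4\|\gamma\|_2^2.\tag{2}$$

Now let $\omega$ have total variation $V$. We may assume that $y>V$. Let $M$ run over the maximal dyadic intervals with $|\omega|(M)>y|M|$. Then $|\omega|(M)\le2y|M|$ and $\sum|M|\le V/y$, while $|\omega|\le y\,dx$ outside $\bigcup M$. Thus

$$\omega=\gamma\,dx+\omega',\qquad\omega'=\sum_M\Big(\omega|_M-\frac{\omega(M)}{|M|}\,dx|_M\Big),$$

where $|\gamma|\le2y$ and $\|\gamma\|_1\le V$. In particular $\|\gamma\|_2^2\le2yV$.

The distribution function of $\omega'$ vanishes outside the interiors of the $M$, and is bounded by $4y|M|$ on $M$. If $I$ is contained in no $M$, this function vanishes at the end points of $I$. Summing over such $I$,

$$\sum_I|I|\,d_I(\omega')^2\le16y^2\sum_M|M|^3\sum_{I\supsetneq M}|I|^{-2}\le\tfrac{16}3\,yV.\tag{3}$$

By (1), (2) and (3), the integral of $Q_2^2$ over the complement of $\bigcup M$ is at most $2(8+\frac{16}3)yV\le27yV$. Chebyshev's inequality and the bound $\sum|M|\le V/y$ finish the proof. □

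The second inequality is a case of the reverse hypercontractivity of Mossel, Oleszkiewicz and Sen (2013). We include a direct proof of this case.

**Lemma 2.** *Let $Y>0$ be a function of independent variables $x_1,\dots,x_n$, with $Y$ and $\log Y$ integrable. Let $t>0$, let $S$ contain each index independently with probability $1/(1+t)$, and put $TY=E_SE[Y\mid x_S]$. Then*

$$E(TY)^{-t}\le\exp(-t\,E\log Y).$$

**Proof.** First let $n=1$. By homogeneity we may assume that $EY=1$, so that $TY=(Y+t)/(1+t)$. For $x>0$ write $y=(x+t)/(1+t)$ and

$$\Phi(x)=1-t\log x+\frac{t^2}{1+t}(x-1)-y^{-t},\qquad\Phi'(x)=t\Big(\frac{t+y^{-1-t}}{1+t}-\frac1x\Big).$$

We use the inequality between arithmetic and geometric means twice. For $x\ge1$ it gives $(t+y^{-1-t})/(1+t)\ge1/y\ge1/x$, so $\Phi'\ge0$. For $x\le1$ it gives $y^{-1-t}\le1/x$, so $\Phi'\le0$. Hence $\Phi\ge\Phi(1)=0$. Substituting $Y$ and taking expectations,

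$$E(TY)^{-t}\le1-t\,E\log Y\le\exp(-t\,E\log Y).$$

For general $n$ write $T=T_1T'$, where $T_1$ acts on $x_1$ and $T'$ on the other variables. Let $E_1$ and $E'$ be the corresponding expectations, and put $Z=(T'Y)^{-t}$. Then

$$E(TY)^{-t}\le E'\exp(E_1\log Z)\le\exp(E_1\log E'Z)\le\exp(-t\,E\log Y).$$

The first step is the case $n=1$, the second is Jensen's inequality applied to $Z/E'Z$, and the third is the induction hypothesis. □
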